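\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{\LARGE\bf A universal variational principle\\ for saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove, without compactness assumptions, that one fixed and arbitrarily small perturbation produces saddle points in all symmetric problems whose duality gap is stably zero. For mixed strategies on a paracompact space such a perturbation exists if and only if the space is \v{C}ech-complete. For concave-convex problems it exists in every Banach space and makes all these problems well-posed. It can be taken Fr\'echet differentiable on the diagonal exactly in Asplund spaces, and a Banach space is Asplund if and only if there is a monotone homeomorphism of it onto its dual.
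\end{abstract}

\section{Introduction}

A variational principle makes up for a lack of compactness by a small perturbation of the problem. The principles of Ekeland~\cite{Ek}, Stegall~\cite{St}, Borwein and Preiss~\cite{BP}, and Deville, Godefroy and Zizler~\cite{DGZ} are of this kind. The validity of such a principle often characterizes the underlying space, see~\cite{Su,CKR}. In all of them the perturbation depends on the function to be minimized, and for minimization this cannot be avoided. Indeed, let $\psi$ be a bounded function on a closed bounded convex subset $D$ of a Banach space. If $p+\psi$ attains its infimum on $D$ for every continuous linear functional $p$, then $D$ is weakly compact. This is James's theorem in the perturbed form of Orihuela and Ruiz Gal\'an~\cite{OR}.

\smallskip

In 1982 McLinden~\cite{ML} applied Ekeland's principle to minimax problems. Kenderov and Revalski~\cite{KR} obtained a principle for supinf problems in completely regular spaces, and generic versions were recently given by Gaumont, Kamburova and Revalski~\cite{GKR}. In 2023 Kamburova, Marinov and Zlateva~\cite{KMZ} showed that an approximate saddle point of $f$ is an exact saddle point of $f(x,y)-k(x)+r(y)$ for suitable small continuous $k$ and $r$. They deduced a dense principle for additively separable $f$, and studied when a perturbed function $f(x,y)+z(x,y)$ gives a well-posed problem. Here too the perturbations depend on $f$. In a Hilbert space the single term $\|y\|^2-\|x\|^2$ regularizes all concave-convex problems, in the spirit of Minty's theorem~\cite{Mi}, but this rests on weak compactness. In nonreflexive spaces the corresponding results of Gossez~\cite{Go1} and of Marques Alves and Svaiter~\cite{MS} give only approximate solutions.

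\smallskip

We show that for symmetric problems, i.e.\ when $f(x,y)=-f(y,x)$, the perturbation can be chosen \emph{before} the function. On every paracompact \v{C}ech-complete space, in particular on every complete metric space, there is one bounded continuous function $z$ such that $f+\lambda z$ has a saddle point in mixed strategies for all $\lambda>0$ and all semicontinuous $f$ satisfying a necessary condition on the duality gap (Theorem~\ref{main1}). Among paracompact spaces this property characterizes the \v{C}ech-complete ones (Theorem~\ref{cech}). On every Banach space there is one function $z$ which makes all the corresponding concave-convex problems well-posed, on all convex sets at once (Theorem~\ref{main2}). Without symmetry such a perturbation does not exist (Remark~\ref{james}); what remains true for general problems is given in Theorems~\ref{nonsym1} and~\ref{nonsym2}. In the last section we prove that the smooth form of the principle characterizes Asplund spaces, and that these are exactly the spaces which admit a monotone homeomorphism onto their duals (Theorem~\ref{asplund}).

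\smallskip

The perturbations are built from the game in which the player who names the smaller ordinal wins. On the integers and with the opposite sign, this is Wald's game without a value~\cite{Wa}; its matrix also defines the skew operator of Gossez~\cite{Go2}. These are usually sources of counterexamples. With the right sign the game prevents approximate solutions from escaping to infinity.

\section{Variational principle for mixed saddle points}

For $f:X\times Y\to\R$ we use the notation of~\cite{KMZ}:
\[
v_f(x):=\inf_{y\in Y}f(x,y),\quad w_f(y):=\sup_{x\in X}f(x,y),\quad
V_f:=\sup_X v_f,\quad W_f:=\inf_Y w_f .
\]
The duality gap is $\Delta_f:=W_f-V_f$, and $(x_0,y_0)$ is a saddle point if $v_f(x_0)=w_f(y_0)$. The saddle point problem is \emph{well-posed} if it has a unique solution, and $(x_n,y_n)$ converges to it whenever $v_f(x_n)\to V_f$ and $w_f(y_n)\to W_f$.

Let $f:X\times X\to\R$ be \emph{skew-symmetric}, i.e.\ $f(x,y)=-f(y,x)$. Then $w_f=-v_f\ge0$ and $\Delta_f=2W_f$. Call $x$ \emph{optimal} if $f(x,y)\ge0$ for all $y$. The saddle points are exactly the pairs of optimal points. So the problem is well-posed if and only if there is an optimal $x_0$ such that $w_f(y_n)\to0$ implies $y_n\to x_0$. We call it \emph{well-posed in the generalized sense} if optimal points exist and every net with $w_f(y_i)\to0$ has a subnet converging to an optimal point. For $k:X\to\R$ put
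\[
f_k(x,y):=f(x,y)-k(x)+k(y).
\]

All topological spaces are nonempty, Hausdorff and completely regular. A space $X$ is \v{C}ech-complete if it is a $G_\delta$ subset of $\beta X$. By $C(X)$ we denote the bounded continuous functions with the supremum norm. By $P(X)$ we denote the Radon probability measures, with the weak topology given by the maps $\mu\mapsto\mu(k):=\int k\,d\mu$, $k\in C(X)$. Points are identified with Dirac measures. For a bounded Borel function $f$ on $X\times Y$ its \emph{mixed extension}
\[
\bar f(\mu,\nu):=\iint f(x,y)\,d\mu(x)\,d\nu(y),\qquad \mu\in P(X),\ \nu\in P(Y),
\]
is well defined and does not depend on the order of integration. If $u$ is bounded and upper semicontinuous, then $\mu\mapsto\mu(u)$ is upper semicontinuous on $P(X)$. For both facts see~\cite[Sections 7.6 and 8.2]{Bo}. A \emph{mixed saddle point} of $f$ is a saddle point of $\bar f$.

We consider the following assumptions on $f:X\times X\to\R$:
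\begin{itemize}
\item[(A1)] $f$ is bounded, Borel and skew-symmetric, and $f(\cdot,y)$ is upper semicontinuous for every $y\in X$;
\item[(A2)] for every $k\in C(X)$ the mixed extension of $f_k$ has zero duality gap.
\end{itemize}

\begin{rem}
Given (A1), assumption (A2) holds if $\{f(x,\cdot):x\in X\}$ is relatively weakly compact in $\ell_\infty(X)$, which is Grothendieck's double limit condition. As this condition passes to $f_k$, it is enough to consider $k=0$. For each finite $F\subset X$ von Neumann's theorem gives $\mu_F$ supported on $F$ with $\bar f(\mu_F,\cdot)\ge0$ on $F$. By Krein's theorem these functions have a weak cluster point. It is nonnegative and is a uniform limit of their convex combinations, so $V_{\bar f}=0$. This covers the additively separable functions $\varphi(y)-\varphi(x)$, and also $\la a(x),b(y)\ra-\la a(y),b(x)\ra$ with bounded continuous maps $a,b$ into a Hilbert space.
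\end{rem}

We need two lemmas. Recall that every net has a universal subnet, that images of universal nets are universal, and that bounded universal nets of real numbers converge.

\begin{lem}\label{order}
Let $\Gamma$ be an ordinal and let $\{m_i\}_i$ be a universal net of functions $m_i:\Gamma\to[0,1]$ with $\sum_\beta m_i(\beta)=1$. Put
\[
c_i(\beta):=\sum_{\alpha<\beta}m_i(\alpha)-\sum_{\alpha>\beta}m_i(\alpha),
\]
let $m$ and $c$ be the pointwise limits of $m_i$ and $c_i$, and let $\kappa:=\lim_i\sum_\beta c(\beta)m_i(\beta)$. Then $\kappa\le0$, and $\kappa=0$ implies $\sum_\beta m(\beta)=1$.
\end{lem}

\begin{proof}
The functions $c_i$ and $c$ are nondecreasing, with values in $[-1,1]$. Let $\eta>0$. Only finitely many of the sets $\{\beta:j\eta\le c(\beta)<(j+1)\eta\}$, $j\in\mathbb Z$, are nonempty; let $\beta_j$ be their least elements. For $\beta$ in the $j$-th set we have $c(\beta)-c_i(\beta)\le\eta+c(\beta_j)-c_i(\beta_j)$. As $\eta$ is arbitrary,
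\begin{equation}\label{onesided}
\lim_i\ \sup_\beta\,\bigl(c(\beta)-c_i(\beta)\bigr)\le0 .
\end{equation}
For $\gamma\le\Gamma$ put
\[
a_i(\gamma):=\sum_{\beta<\gamma}m_i(\beta),\qquad a(\gamma):=\lim_i a_i(\gamma),\qquad b(\gamma):=\sum_{\beta<\gamma}m(\beta)\le a(\gamma).
\]
In the sum $\sum_{\beta\ge\gamma}c_i(\beta)m_i(\beta)$ the products $m_i(\alpha)m_i(\beta)$ with $\alpha,\beta\ge\gamma$ cancel, so this sum equals $a_i(\gamma)(1-a_i(\gamma))$. By~\eqref{onesided},
\begin{equation}\label{tail}
\lim_i\sum_{\beta\ge\gamma}c(\beta)m_i(\beta)\le a(\gamma)-a(\gamma)^2 .
\end{equation}
For $\gamma=0$ this gives $\kappa\le0$.

Suppose that $\sum_\beta m(\beta)<1$. Let $\gamma\le\Gamma$ be the least ordinal with $a(\gamma)>b(\gamma)$, and write $a:=a(\gamma)$, $b:=b(\gamma)$. For $\beta<\gamma$ we have
\[
c(\beta)=2a(\beta)+m(\beta)-1=2b(\beta)+m(\beta)-1\le2b-1,
\]
and therefore $\sum_{\beta<\gamma}c(\beta)m(\beta)=b^2-b$. Since the numbers $2b-1-c(\beta)$ are nonnegative,
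\[
\lim_i\sum_{\beta<\gamma}\bigl(2b-1-c(\beta)\bigr)m_i(\beta)\ge\sum_{\beta<\gamma}\bigl(2b-1-c(\beta)\bigr)m(\beta)=b^2 .
\]
Thus $\lim_i\sum_{\beta<\gamma}c(\beta)m_i(\beta)\le(2b-1)a-b^2$. Adding~\eqref{tail} we get $\kappa\le-(a-b)^2<0$.
\end{proof}

\begin{lem}\label{kernel}
Let $X$ be paracompact and \v{C}ech-complete. There is a skew-symmetric $z\in C(X\times X)$, $\|z\|_\infty\le1$, such that for every universal net $\{\mu_i\}_i$ in $P(X)$ there is $k\in C(X)$ with the following properties:
\begin{itemize}
\item[(i)] $\bar z(\mu_i,\sigma)\to\sigma(k)$ for every $\sigma\in P(X)$;
\item[(ii)] $\lim_i\mu_i(k)\le0$;
\item[(iii)] if $\lim_i\mu_i(k)=0$, then $\{\mu_i\}_i$ converges in $P(X)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $X=\bigcap_{n\ge1}G_n$ with $G_n$ open in $\beta X$. The open subsets of $X$ whose closures in $\beta X$ lie in $G_n$ cover $X$. Take a locally finite partition of unity $\{h^n_\alpha\}_{\alpha<\Gamma_n}$ subordinate to this cover and indexed by an ordinal. Define
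\[
z_n(x,y):=\sum_{\alpha<\beta}\bigl(h^n_\alpha(x)h^n_\beta(y)-h^n_\beta(x)h^n_\alpha(y)\bigr),\qquad z:=\sum_{n\ge1}2^{-n}z_n .
\]
These functions are continuous, skew-symmetric and bounded by $1$.

Let $\{\mu_i\}_i$ be a universal net and put $m^n_i(\alpha):=\mu_i(h^n_\alpha)$. A Radon measure is concentrated on a $\sigma$-compact set, and on such a set all but countably many $h^n_\alpha$ vanish. So the sums may be integrated term by term. In particular $\sum_\alpha m_i^n(\alpha)=1$. Let $c_i^n$, $c^n$, $m^n$, $\kappa_n$ be given by Lemma~\ref{order}, and put
\[
k_n:=\sum_\beta c^n(\beta)h^n_\beta,\qquad k:=\sum_{n\ge1}2^{-n}k_n .
\]
These functions are continuous and bounded by $1$. For $\sigma\in P(X)$ the family $\{\sigma(h^n_\beta)\}_\beta$ is summable, hence
\[
\bar z_n(\mu_i,\sigma)=\sum_\beta c^n_i(\beta)\sigma(h^n_\beta)\to\sigma(k_n).
\]
This gives (i). Further, $\lim_i\mu_i(k)=\sum_n2^{-n}\kappa_n\le0$, which is (ii).

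If this limit is $0$, then all $\kappa_n$ vanish, so $\sum_\alpha m^n(\alpha)=1$ for every $n$. The functional $u\mapsto\lim_i\mu_i(u)$ on $C(X)=C(\beta X)$ is given by some $\mu\in P(\beta X)$. The continuous extension to $\beta X$ of a finite sum of the $h^n_\alpha$ (with $n$ fixed) is at most $1$ and vanishes outside $G_n$. Hence $\mu(G_n)\ge\sum_\alpha m^n(\alpha)=1$ for all $n$. So $\mu(X)=1$, and $\mu_i\to\mu$ in $P(X)$.
\end{proof}

We can now prove the first form of the universal principle.

\begin{theo}\label{main1}
Let $X$ be a paracompact \v{C}ech-complete space. There is a skew-symmetric $z\in C(X\times X)$, $\|z\|_\infty\le1$, such that for every $f$ satisfying {\rm(A1)} the following are equivalent:
\begin{itemize}
\item[(a)] $f$ satisfies {\rm(A2)};
\item[(b)] $f_k+\lambda z$ has a mixed saddle point for all $k\in C(X)$ and $\lambda>0$;
\item[(c)] for all $k\in C(X)$ and $\lambda>0$ the saddle point problem for the mixed extension of $f_k+\lambda z$ is well-posed in the generalized sense.
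\end{itemize}
\end{theo}

\begin{proof}
Take $z$ from Lemma~\ref{kernel}. Clearly (c) implies (b). If (b) holds, the gap of the mixed extension of $f_k$ is at most $2\lambda$ for every $\lambda>0$, which gives (a).

Assume (a). Since (A1) and (A2) pass from $f$ to $f_k$, it is enough to prove (c) for $g:=f+\lambda z$. Consider nets $\{\mu_i\}_i$ in $P(X)$ such that
\begin{equation}\label{asympt}
\liminf_i\bar g(\mu_i,\sigma)\ge0\qquad\mbox{for all }\sigma\in P(X).
\end{equation}
Such nets exist. Indeed, for a finite set $F\subset P(X)$ the matrix $(\bar g(\sigma,\tau))_{\sigma,\tau\in F}$ is skew-symmetric, so von Neumann's theorem gives $\mu_F\in\co F$ with $\bar g(\mu_F,\cdot)\ge0$ on $F$. Also, every net with $w_{\bar g}(\mu_i)\to0$ satisfies~\eqref{asympt}. It therefore suffices to show that a universal net satisfying~\eqref{asympt} converges to an optimal measure.

Let $k$ be given for this net by Lemma~\ref{kernel}, and let $\eta>0$. By (A2), applied to $\lambda k$, there is $\sigma\in P(X)$ such that
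\[
\bar f(\mu,\sigma)-\lambda\mu(k)+\lambda\sigma(k)\le\eta\qquad\mbox{for all }\mu\in P(X).
\]
Consequently,
\[
\bar g(\mu_i,\sigma)\le\eta+\lambda\mu_i(k)+\lambda\bigl(\bar z(\mu_i,\sigma)-\sigma(k)\bigr).
\]
By~\eqref{asympt} and (i), $\lim_i\mu_i(k)\ge-\eta/\lambda$. As $\eta$ is arbitrary, (ii) and (iii) show that $\mu_i$ converges to some $\mu\in P(X)$. Each $g(\cdot,y)$ is upper semicontinuous, so $\bar g(\mu,y)\ge\limsup_i\bar g(\mu_i,y)\ge0$ for all $y\in X$. Integrating in $y$ we see that $\mu$ is optimal.
\end{proof}

For a function which is not skew-symmetric we get a perturbation of the form used in~\cite{KMZ}. It is obtained from the solution by a linear rule which does not depend on the function.

\begin{theo}\label{nonsym1}
Let $X$ and $Y$ be paracompact \v{C}ech-complete spaces and let $z_X$, $z_Y$ be given by Lemma~\ref{kernel}. Let $f:X\times Y\to\R$ be bounded, Borel, upper semicontinuous in $x$ and lower semicontinuous in $y$. Suppose that the mixed extension of $f(x,y)-k(x)+r(y)$ has zero gap for all $(k,r)\in C(X)\times C(Y)$. Then for every $\lambda>0$ there is a pair $(\mu,\nu)$ which is a mixed saddle point of
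\[
g(x,y):=f(x,y)-\lambda\bar z_X(\mu,x)+\lambda\bar z_Y(\nu,y).
\]
In particular, the pairs $(k,r)$ for which $f(x,y)-k(x)+r(y)$ has a mixed saddle point are dense in $C(X)\times C(Y)$.
\end{theo}

\begin{proof}
On $P(X)\times P(Y)$ consider the skew-symmetric biaffine function
\[
G\bigl((\mu,\nu),(\sigma,\tau)\bigr):=\bar f(\mu,\tau)-\bar f(\sigma,\nu)+\lambda\bar z_X(\mu,\sigma)+\lambda\bar z_Y(\nu,\tau).
\]
As above, there is a universal net with $\lim_iG((\mu_i,\nu_i),(\sigma,\tau))\ge0$ for all $(\sigma,\tau)$. Let $k$ and $r$ be given by Lemma~\ref{kernel} for $\{\mu_i\}_i$ and $\{\nu_i\}_i$, and put $h(x,y):=f(x,y)-\lambda k(x)+\lambda r(y)$. For $\eta>0$ choose $(\sigma,\tau)$ with $w_{\bar h}(\tau)\le v_{\bar h}(\sigma)+\eta$. Then $\bar h(\mu_i,\tau)\le\bar h(\sigma,\nu_i)+\eta$, and (i) gives
\[
0\le\lim_iG\bigl((\mu_i,\nu_i),(\sigma,\tau)\bigr)\le\eta+\lambda\lim_i\mu_i(k)+\lambda\lim_i\nu_i(r).
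\]
As $\eta$ is arbitrary, (ii) and (iii) show that $(\mu_i,\nu_i)$ converges to some $(\mu,\nu)$. By semicontinuity $G((\mu,\nu),(x,y))\ge0$ for all $x,y$. Since $\bar z_X(\mu,\mu)=\bar z_Y(\nu,\nu)=0$, this reads $\bar g(\mu,y)\ge\bar g(x,\nu)$, so $(\mu,\nu)$ is a mixed saddle point of $g$.

The functions $\bar z_X(\mu,\cdot)$ and $\bar z_Y(\nu,\cdot)$ are bounded by $1$, and they are continuous by (i) for constant nets. The density follows by applying the first part to each $f-k+r$ with small $\lambda$.
\end{proof}

The assumption on the gap is also necessary for the density, because the gap depends continuously on $(k,r)$.

\section{Characterization of \v{C}ech-complete spaces}

We will use the following internal description of \v{C}ech-completeness, due to Frol\'{\i}k and Arhangel'ski\u{\i}.

\begin{theo}[{\cite[Theorem 3.9.2]{En}}]\label{frolik}
A completely regular space is \v{C}ech-complete if and only if it has open covers $\mathcal U_n$, $n\ge1$, with the following property: if a family of closed sets has the finite intersection property and contains, for each $n$, a subset of a member of $\mathcal U_n$, then its intersection is nonempty.
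\end{theo}

It turns out that the universal principle forces completeness, even if it is assumed only for continuous additively separable functions.

\begin{theo}\label{cech}
A paracompact space $X$ is \v{C}ech-complete if and only if there is a skew-symmetric $z\in C(X\times X)$ such that $z(x,y)-k(x)+k(y)$ has a mixed saddle point for every $k\in C(X)$. In particular, a metrizable space carries such a function if and only if it is completely metrizable.
\end{theo}

\begin{proof}
If $X$ is \v{C}ech-complete, apply Theorem~\ref{main1} to $f=0$.

Conversely, let $z$ be as in the statement; we may assume that $\|z\|_\infty\le1$. Let $\mathcal U_n$ be the family of open sets $U$ such that $|z|\le2^{-n}$ on $U\times U$. It covers $X$, since $z$ is continuous and vanishes on the diagonal.

\smallskip
\emph{Claim. If $F_1\supset F_2\supset\dots$ are nonempty closed sets and $F_n\subset U_n\in\mathcal U_n$, then $\bigcap_nF_n\neq\emptyset$.}
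\smallskip

Suppose that the intersection is empty. As $X$ is countably paracompact, we can shrink the $U_n$ so that they still contain $F_n$, decrease, and have empty intersection, see~\cite[Theorem 5.2.1]{En}. Put $U_0:=X$. As $X$ is normal, there are continuous $h_n:X\to[0,1]$ equal to $0$ on $F_n$ and to $1$ outside $U_n$. Put $k:=\sum_{n\ge1}2^{1-n}h_n$ and choose $y_j\in F_j$. Then $0\le k(y_j)\le2^{1-j}$.

Every $x\in X$ lies in $U_n\setminus U_{n+1}$ for some $n\ge0$. Then $k(x)\ge2^{1-n}$, while $z(x,y_j)\le2^{-n}$ for $j\ge n$. Hence $\limsup_jz_k(x,y_j)<0$ for every $x$. By Fatou's lemma,
\[
\limsup_j\int z_k(x,y_j)\,d\mu(x)<0\qquad\mbox{for every }\mu\in P(X).
\]
So $z_k$ has no mixed saddle point. This contradiction proves the claim.

\smallskip
Let $\mathcal F$ be a family of closed sets with the finite intersection property, and let $A_n\in\mathcal F$ be contained in a member of $\mathcal U_n$. Put $F_n:=A_1\cap\dots\cap A_n$ and $K:=\bigcap_nF_n$. The claim applies to any decreasing sequence of nonempty closed subsets of $K$, so $K$ is countably compact. Being paracompact, $K$ is compact. If $A$ is a finite intersection of members of $\mathcal F$, the claim for the sets $A\cap F_n$ gives $A\cap K\ne\emptyset$. Hence $\bigcap\mathcal F\neq\emptyset$, and Theorem~\ref{frolik} applies.

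Finally, a metrizable space is paracompact, and it is \v{C}ech-complete exactly when it is completely metrizable.
\end{proof}

\begin{rem}
Mixed strategies cannot be avoided, even for $X=\N$. Suppose that $z$ is bounded and skew-symmetric, and that $z_k$ has a saddle point in $\N\times\N$ for every bounded $k$. If $z(a,b)+z(b,c)+z(c,a)=3\delta\ne0$, choose $k$ so that $z_k(a,b)=z_k(b,c)=z_k(c,a)=\delta$ and $k$ is a large constant outside $\{a,b,c\}$. Then no point is optimal. So all such sums vanish, and $z(x,y)=z(1,y)-z(1,x)$. But now $k(x):=1/x-z(1,x)$ gives $z_k(x,y)=1/y-1/x$, which has no saddle point.
\end{rem}

\section{Well-posedness of saddle point problems in Banach spaces}

For concave-convex functions we need no mixed strategies, and we obtain uniqueness and norm convergence as well. Let $E$ be a real Banach space with closed unit ball $B_E$, and let $D\subset E$ be a nonempty convex set. We consider the following assumptions on $f:D\times D\to\R$:
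\begin{itemize}
\item[(B1)] $f$ is skew-symmetric, and for every $x\in D$ the function $f(x,\cdot)$, extended by $+\infty$ outside $D$, is convex and lower semicontinuous on $E$;
\item[(B2)] $\inf_{y\in D}\sup_{x\in B}f_p(x,y)\le0$ for every $p\in E^*$ and every nonempty bounded set $B\subset D$.
\end{itemize}
Here $f_p(x,y)=f(x,y)+\la p,y-x\ra$, as before. For bounded $D$, (B2) says that $\Delta_{f_p}=0$ for all $p\in E^*$. Both assumptions hold for $f(x,y)=\varphi(y)-\varphi(x)$ on $D=\dom\varphi$, where $\varphi$ is any proper lower semicontinuous convex function.

We first construct what will be the solution mapping of the perturbation. For $S:E^*\to E$ put
\[
\rho(p,q):=\la p-q,Sp-Sq\ra .
\]

\begin{defi}
A mapping $S:E^*\to E$ is \emph{admissible} if
\begin{itemize}
\item[(S1)] $\|Sp\|\le\|p\|$ and $\rho(p,q)\ge\frac12(\|p\|-\|q\|)^2$ for all $p,q\in E^*$;
\item[(S2)] for every $p$ and every net $\{p_i\}_i$, $\rho(p_i,p)\to0$ implies $\|Sp_i-Sp\|\to0$.
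\end{itemize}
\end{defi}

Taking $q=0$ in (S1) we get
\begin{equation}\label{coercive}
\la p,Sp\ra\ge\tfrac12\|p\|^2,\qquad\|p\|\le2\|Sp\|.
\end{equation}

Let $\Gamma:=B_E\times[0,+\infty)$. For $\gamma=(x_\gamma,t_\gamma)\in\Gamma$ and $p\in E^*$ put $a_\gamma(p):=\la p,x_\gamma\ra-t_\gamma$. Let $\prec$ be any well-ordering of $\Gamma$. With $t^+:=\max\{t,0\}$ and $\sup\emptyset:=0$, define
\[
M_p(\gamma):=\sup_{\beta\preceq\gamma}a_\beta(p)^+,\qquad
M^-_p(\gamma):=\sup_{\beta\prec\gamma}a_\beta(p)^+,\qquad
m_p:=M_p-M_p^- .
\]
A number $t\ge0$ belongs to $[M_p^-(\gamma),M_p(\gamma))$ exactly when $\gamma$ is the first index with $a_\gamma(p)>t$. So, for every initial segment $I$ of $\Gamma$, the intervals with $\gamma\in I$ form a partition of $[0,\sup_{\gamma\in I}a_\gamma(p)^+)$. At most countably many of them are nonempty, and therefore
\begin{equation}\label{records}
\sum_{\gamma\in I}m_p(\gamma)=\sup_{\gamma\in I}a_\gamma(p)^+ .
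\end{equation}
In particular $\sum_{\gamma\in\Gamma}m_p(\gamma)=\|p\|$, and we can define
\[
S_\prec p:=\sum_{\gamma\in\Gamma}m_p(\gamma)x_\gamma\in E .
\]

\begin{lem}\label{admissible}
The mapping $S_\prec$ is admissible. Moreover, for this mapping $\rho(p_i,p)\to0$ implies $m_{p_i}\to m_p$ in $\ell_1(\Gamma)$.
\end{lem}

\begin{proof}
Clearly $\|S_\prec p\|\le\|p\|$. We always have $a_\gamma(q)\le M_q(\gamma)$, and $a_\gamma(p)=M_p(\gamma)$ whenever $m_p(\gamma)>0$. Hence
\[
\la p-q,S_\prec p\ra=\sum_\gamma m_p(\gamma)\bigl(a_\gamma(p)-a_\gamma(q)\bigr)\ge\sum_\gamma m_p(\gamma)\bigl(M_p(\gamma)-M_q(\gamma)\bigr).
\]
Add the same inequality with $p$ and $q$ exchanged, and put $d:=m_p-m_q$. By~\eqref{records},
\[
\rho(p,q)\ge\sum_\gamma d(\gamma)\sum_{\beta\preceq\gamma}d(\beta)
=\frac12\bigl(\|p\|-\|q\|\bigr)^2+\frac12\sum_\gamma d(\gamma)^2 .
\]
This proves (S1). If $\rho(p_i,p)\to0$, then $\|p_i\|\to\|p\|$ and $m_{p_i}\to m_p$ pointwise. Since $(m_p-m_{p_i})^+\le m_p$ and $m_p$ is summable,
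\[
\|m_{p_i}-m_p\|_1=\|p_i\|-\|p\|+2\sum_\gamma\bigl(m_p(\gamma)-m_{p_i}(\gamma)\bigr)^+\to0 .
\]
This implies (S2).
\end{proof}

The first part of the next proof is the Galerkin argument of Browder and Minty, see~\cite{Br}. The second follows Krauss's representation of monotone operators by skew-symmetric saddle functions, see~\cite{Kr}.

\begin{lem}\label{krauss}
Let $S$ be admissible. Then $S$ is norm continuous and $S(E^*)=E$. Moreover, there is a skew-symmetric $z:E\times E\to\R$, concave in the first variable, convex in the second and Lipschitz on bounded sets, such that for all $x\in E$ and $p\in E^*$
\begin{equation}\label{subdiff}
Sp=x\quad\Longleftrightarrow\quad z(x,y)\ge\la p,y-x\ra\ \mbox{ for all }y\in E .
\end{equation}
\end{lem}

\begin{proof}
If $p_n\to p$ in norm, then $\rho(p_n,p)\to0$ by (S1), so $S$ is continuous by (S2).

Fix $x\in E$ and a finite-dimensional subspace $N\subset E^*$. By~\eqref{coercive}, $\la p,Sp-x\ra>0$ when $\|p\|>2\|x\|$. So Brouwer's theorem gives $p_N\in N$ such that $\la q,Sp_N-x\ra=0$ for all $q\in N$, and necessarily $\|p_N\|\le2\|x\|$. Direct the subspaces by inclusion. Then $Sp_N\to x$ weakly, and along a subnet $p_N$ converges weak$^*$ to some $p$. For $N\ni p$ we have $\rho(p_N,p)=\la p_N-p,x-Sp\ra$, which tends to $0$. By (S2), $Sp=x$.

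For $x,y\in E$ put
\[
L(x,y):=\sup\Bigl\{\sum_jt_j\la p_j,y-Sp_j\ra:\ \sum_jt_jSp_j=x\Bigr\},
\]
the supremum being taken over finite convex combinations. The set is nonempty because $S$ is onto. If $x=\sum_jt_jSp_j$ and $y=\sum_ls_lSq_l$ are convex combinations, then
\[
\sum_jt_j\la p_j,y-Sp_j\ra+\sum_ls_l\la q_l,x-Sq_l\ra=-\sum_{j,l}t_js_l\,\rho(p_j,q_l)\le0 .
\]
Hence $L$ is finite and $L(x,y)+L(y,x)\le0$. It is convex in $y$ as a supremum of affine functions. It is concave in $x$ because representations of two points combine into a representation of any point between them. So
\[
z(x,y):=\tfrac12\bigl(L(x,y)-L(y,x)\bigr)
\]
is skew-symmetric and concave-convex, and $z\ge L$. It follows that
\begin{equation}\label{sandwich}
\la p,y-x\ra\le z(x,y)\le\la q,y-x\ra\qquad\mbox{whenever }Sp=x,\ Sq=y .
\end{equation}
By~\eqref{coercive}, $z$ is bounded on bounded sets. Being concave-convex, it is Lipschitz on bounded sets.

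The implication from left to right in~\eqref{subdiff} is contained in~\eqref{sandwich}. If the right-hand side holds, then~\eqref{sandwich} gives $\la q-p,Sq-x\ra\ge0$ for all $q\in E^*$. Taking $q=p+th$ and letting $t\downarrow0$ we get $\la h,Sp-x\ra\ge0$ for all $h\in E^*$, so $Sp=x$.
\end{proof}

Here is the second form of the universal principle. Note that on any bounded set the perturbation $\lambda z$ has arbitrarily small supremum and Lipschitz constant.

\begin{theo}\label{main2}
Let $E$ be a Banach space. There is a skew-symmetric concave-convex function $z:E\times E\to\R$, Lipschitz on bounded sets, such that for every nonempty convex set $D\subset E$ and every $f:D\times D\to\R$ satisfying {\rm(B1)} the following are equivalent:
\begin{itemize}
\item[(a)] $f$ satisfies {\rm(B2)};
\item[(b)] $f_p+\lambda z$ has a saddle point on $D\times D$ for all $p\in E^*$ and $\lambda>0$;
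\item[(c)] the saddle point problem for $f_p+\lambda z$ on $D\times D$ is well-posed in the norm topology for all $p\in E^*$ and $\lambda>0$.
\end{itemize}
One can take the function given by Lemma~\ref{krauss} for any admissible $S$.
\end{theo}

\begin{proof}
Let $S$ and $z$ be as in Lemma~\ref{krauss}, let $\lambda>0$ and put $g:=f+\lambda z$. We start with an observation. Let $D'\subset D$ be convex, and let $x\in D'$ satisfy $g(x,\cdot)\ge0$ on $D'$. Then $x$ minimizes $g(x,\cdot)$ on $D'$. As $z(x,\cdot)$ is convex and continuous on $E$, the sum rule for subdifferentials and~\eqref{subdiff} give $q\in E^*$ with
\begin{equation}\label{multiplier}
Sq=x,\qquad f(x,y)+\lambda\la q,y-x\ra\ge0\quad\mbox{for all }y\in D'.
\end{equation}

Clearly (c) implies (b). Assume (b) and let $x_\lambda$ be optimal for $f_p+\lambda z$. By the observation, applied to $f_p$, and by~\eqref{coercive}, there is $q$ such that for all $x\in D$
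\[
f_p(x,x_\lambda)\le\lambda\la q,x-Sq\ra\le\lambda\bigl(\|q\|\,\|x\|-\tfrac12\|q\|^2\bigr)\le\tfrac\lambda2\|x\|^2 .
\]
Letting $\lambda\to0$ we get (a).

Assume (a). Since (B1) and (B2) pass from $f$ to $f_p$, it is enough to prove that the problem for $g$ is well-posed.

\smallskip
\emph{Existence.} Fix $\bar x\in D$ and let $F$ run over the finite subsets of $D$ containing $\bar x$, directed by inclusion. By the minimax theorem~\cite{Fan} on the compact convex set $\co F$, there is $x_F\in\co F$ with $g(x_F,\cdot)\ge0$ on $\co F$. By~\eqref{multiplier} there is $q_F$ such that
\begin{equation}\label{galerkin}
Sq_F=x_F,\qquad f(x_F,y)+\lambda\la q_F,y-x_F\ra\ge0\quad\mbox{for all }y\in F .
\end{equation}
By (B1), $f(\bar x,\cdot)$ has a continuous affine minorant, so $f(x,\bar x)\le c(1+\|x\|)$ on $D$ for some $c>0$. Taking $y=\bar x$ in~\eqref{galerkin} we get
\[
\tfrac\lambda2\|q_F\|^2\le c(1+\|q_F\|)+\lambda\|\bar x\|\,\|q_F\| .
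\]
So $\{q_F\}_F$ and $\{x_F\}_F$ are bounded. Pass to a subnet along which $q_F$ converges weak$^*$ to some $q_0$.

Let $\eta>0$. By (B2), applied to $\lambda q_0$ and to the set of all $x_F$, there is $y\in D$ such that $f(x_F,y)+\lambda\la q_0,y-x_F\ra\le\eta$ for all $F$. Together with~\eqref{galerkin} this gives $\la q_F-q_0,x_F-y\ra\le\eta/\lambda$ as soon as $y\in F$. Now
\[
\rho(q_F,q_0)=\la q_F-q_0,x_F-y\ra+\la q_F-q_0,y-Sq_0\ra ,
\]
and the last term tends to $0$ because $y-Sq_0\in E$. As $\eta$ is arbitrary, $\rho(q_F,q_0)\to0$. By (S2), $x_F$ converges in norm to $x_0:=Sq_0$.

For any $y\in D$, \eqref{galerkin} gives $f(y,x_F)\le\lambda\la q_F,y-x_F\ra$ eventually, and the right-hand side tends to $\lambda\la q_0,y-x_0\ra$. By (B1), $x_0\in D$ and
\begin{equation}\label{solution}
f(x_0,y)+\lambda\la q_0,y-x_0\ra\ge0\qquad\mbox{for all }y\in D .
\end{equation}
By~\eqref{subdiff}, $x_0$ is optimal for $g$.

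\smallskip
\emph{Well-posedness.} Let $y_n\in D$ and $w_g(y_n)\to0$. Put $u_n:=\frac12(x_0+y_n)\in D$ and choose $q_n$ with $Sq_n=u_n$. Note that $y_n-u_n=u_n-x_0=\frac12(y_n-x_0)$. The concavity of $f(\cdot,y_n)$, \eqref{subdiff} and~\eqref{solution} give
\begin{align*}
w_g(y_n)\ge g(u_n,y_n)&\ge\tfrac12f(x_0,y_n)+\lambda\la q_n,y_n-u_n\ra\\
&\ge\lambda\la q_n-q_0,u_n-x_0\ra=\lambda\rho(q_n,q_0).
\end{align*}
By (S2), $u_n\to x_0$, and hence $y_n\to x_0$.
\end{proof}

\begin{rem}\label{james}
Let $D$ be closed, bounded, convex and not weakly compact. By the theorem from~\cite{OR} quoted in the introduction, no function $\psi(y)-\psi(x)$ with $\psi$ bounded on $D$ can replace $z$ in Theorem~\ref{main2}, even for $f=0$. Symmetry cannot be dropped either. Indeed, suppose that $z$ is any bounded function on $D\times D$ and that $\la p,x\ra+z(x,y)$ has a saddle point for every $p\in E^*$. Then $p+v_z$ attains its supremum on $D$ for every $p$, which contradicts the same theorem.
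\end{rem}

For general problems Theorem~\ref{main2} gives a variational principle with linear perturbations in which the saddle point depends continuously on the function.

\begin{theo}\label{nonsym2}
Let $D_1\subset E_1$ and $D_2\subset E_2$ be nonempty closed bounded convex subsets of Banach spaces. Let $\mathcal F$ be the set of bounded functions $f:D_1\times D_2\to\R$, concave and upper semicontinuous in $x$, convex and lower semicontinuous in $y$, such that $f(x,y)-\la p,x\ra+\la q,y\ra$ has zero gap for all $(p,q)\in E_1^*\times E_2^*$. For every $\varepsilon>0$ there is a mapping $f\mapsto(x_f,y_f)$, continuous on $\mathcal F$ with the supremum metric, such that $(x_f,y_f)$ is a saddle point of
\[
f(x,y)-\la p_f,x\ra+\la q_f,y\ra
\]
for some functionals with $\|p_f\|\le\varepsilon$ and $\|q_f\|\le\varepsilon$.
\end{theo}

\begin{proof}
Let $E:=E_1\times E_2$ with the sum norm, $D:=D_1\times D_2$, and
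\[
\hat f\bigl((x,y),(x',y')\bigr):=f(x,y')-f(x',y).
\]
Then $\hat f$ satisfies (B1) and $w_{\hat f}(x,y)=w_f(y)-v_f(x)$. So $W_{\hat f}=\Delta_f$, and the optimal points of $\hat f$ are the saddle points of $f$. Replacing $f$ by $f(x,y)-\la p,x\ra+\la q,y\ra$ replaces $\hat f$ by $\hat f_{(p,q)}$. Hence $\hat f$ satisfies (B2).

Fix $\lambda>0$ with $2\lambda\sup_{u\in D}\|u\|\le\varepsilon$, and let $(x_f,y_f)$ be the optimal point of $\hat f+\lambda z$. By~\eqref{solution} it is optimal for $\hat f_{\lambda q_0}$, where $Sq_0=(x_f,y_f)$. Put $(p_f,q_f):=\lambda q_0$; the norm estimates follow from~\eqref{coercive}. If $f_n\to f$ uniformly, then $w_{\hat f+\lambda z}(x_{f_n},y_{f_n})\le2\|f_n-f\|_\infty\to0$, and well-posedness gives $(x_{f_n},y_{f_n})\to(x_f,y_f)$.
\end{proof}

By the minimax theorem~\cite{Fan}, the condition on the gap holds automatically if one of the two sets is weakly compact.

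\section{Characterization of Asplund spaces}

A Banach space $E$ is \emph{Asplund} if every continuous convex function on it is Fr\'echet differentiable on a dense set. Equivalently, every separable subspace of $E$ has a separable dual, see~\cite{Ph}. The smooth principles of~\cite{BP,DGZ} need a smooth norm or bump function, and an Asplund space may have no equivalent G\^ateaux smooth norm~\cite{Ha}. Nevertheless, the universal principle has a smooth form in every Asplund space. To get it we choose the well-orderings with care. Distances to successively sliced sets are used in a similar way in Lancien's renormings~\cite{La}.

\begin{lem}\label{slices}
If $E$ is Asplund, there is an admissible $S:E^*\to E$ which is a homeomorphism of $E^*$ onto $E$.
\end{lem}

\begin{proof}
Fix $n\ge1$. We define a decreasing transfinite sequence of weak$^*$ compact convex sets $K_\xi$ containing $0$, with support functions $s_\xi(x):=\max_{p\in K_\xi}\la p,x\ra$. Put $K_0:=nB_{E^*}$, and take intersections at limit ordinals. If $K_\xi\ne\{0\}$, then $s_\xi$ is Fr\'echet differentiable at some $u$ with $s_\xi(u)>0$. If $p$ and $q$ lie in the slice $\{p\in K_\xi:\la p,u\ra>s_\xi(u)-\delta\}$, then
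\[
\la p-q,h\ra\le s_\xi(u+h)+s_\xi(u-h)-2s_\xi(u)+2\delta\qquad\mbox{for all }h\in E .
\]
So for small $\delta\in(0,s_\xi(u))$ this slice has diameter at most $1/n$. It is nonempty and does not contain $0$. Remove it from $K_\xi$ to obtain $K_{\xi+1}$. The sequence strictly decreases, so it ends with some $K_\theta=\{0\}$.

The sets $\Gamma_\xi:=\{(x,t)\in\Gamma:t\ge s_\xi(x)\}$ increase, and $\Gamma_\theta=\Gamma$. Choose a well-ordering $\prec_n$ of $\Gamma$ for which $\gamma\mapsto\min\{\xi:\gamma\in\Gamma_\xi\}$ is nondecreasing. Then every $\Gamma_\xi$ is an initial segment. Let $m^n_p$ and $\rho_n$ correspond to $S_{\prec_n}$. By~\eqref{records} and the separation theorem for the weak$^*$ compact convex sets $K_\xi+tB_{E^*}$,
\begin{equation}\label{distance}
\sum_{\gamma\in\Gamma_\xi}m^n_p(\gamma)=\sup_{x\in B_E}\bigl(\la p,x\ra-s_\xi(x)\bigr)=\dist(p,K_\xi).
\end{equation}

Let $0<\|p\|\le n$ and $\rho_n(p_i,p)\to0$. There is $\xi$ with $p\in K_\xi\setminus K_{\xi+1}$. By Lemma~\ref{admissible} and~\eqref{distance},
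\[
\dist(p_i,K_\xi)\to0,\qquad\dist(p_i,K_{\xi+1})\to\dist(p,K_{\xi+1})>0 .
\]
So the points of $K_\xi$ nearest to $p_i$ eventually lie in the slice $K_\xi\setminus K_{\xi+1}$, which contains $p$. Hence $\limsup_i\|p_i-p\|\le1/n$.

Now put $S:=\sum_{n\ge1}2^{-n}S_{\prec_n}$. This mapping satisfies (S1), and it is continuous since the series converges uniformly on bounded sets. If $\rho(p_i,p)\to0$, then $\rho_n(p_i,p)\to0$ for every $n$. By the previous paragraph, or by (S1) when $p=0$, we obtain
\begin{equation}\label{lum}
\rho(p_i,p)\to0\quad\Longrightarrow\quad\|p_i-p\|\to0 .
\end{equation}
In particular $S$ is injective and satisfies (S2). By Lemma~\ref{krauss} it is onto. Finally, if $Sp_j\to Sp$, then $\{p_j\}_j$ is bounded by~\eqref{coercive}. So $\rho(p_j,p)\to0$, and $p_j\to p$ by~\eqref{lum}.
\end{proof}

For the converse we need some known facts. An operator $A:E\rightrightarrows E^*$ is \emph{monotone} if $\la p-q,x-y\ra\ge0$ whenever $p\in Ax$ and $q\in Ay$. A maximal monotone operator is of \emph{type} (NI) if
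\[
\inf\{\la q-p,y-x^{**}\ra:\ y\in E,\ q\in Ay\}\le0\qquad\mbox{for all }(p,x^{**})\in E^*\times E^{**}.
\]
Subdifferentials of proper lower semicontinuous convex functions are of this type, see~\cite{Go1,MS}. Let $J$ be the duality mapping, i.e.\ the subdifferential of $\frac12\|\cdot\|^2$.

\begin{theo}[{\cite[Lemma 3.5 and Corollary 3.7]{MS}}]\label{ni}
Let $A_1$ and $A_2$ be maximal monotone operators of type {\rm(NI)} on a Banach space $E$, and let $A_1$ be everywhere defined. Then $A_1+A_2$ is maximal monotone of type {\rm(NI)}, and the range of $A_1+A_2+\lambda J$ is norm dense in $E^*$ for every $\lambda>0$.
\end{theo}

In the next theorem continuity refers to the norm topologies.

\begin{theo}\label{asplund}
For a Banach space $E$ the following are equivalent:
\begin{itemize}
\item[(a)] $E$ is Asplund;
\item[(b)] the function $z$ in Theorem~\ref{main2} can be chosen Fr\'echet differentiable at every point of the diagonal of $E\times E$;
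\item[(c)] there is a monotone homeomorphism of $E$ onto $E^*$;
\item[(d)] there is a continuous monotone mapping of $E$ onto $E^*$.
\end{itemize}
\end{theo}

\begin{proof}
Assume (a). Take $S$ from Lemma~\ref{slices} and the corresponding $z$. Then $T:=S^{-1}$ is a monotone homeomorphism, which gives (c). By~\eqref{sandwich},
\[
\la Tx,y-x\ra\le z(x,y)\le\la Ty,y-x\ra .
\]
Hence $z(x,y)=\la Tx_0,y-x\ra+o(\|y-x\|)$ as $(x,y)\to(x_0,x_0)$, which gives (b).

\smallskip
Clearly (c) implies (d). Assume (b), and let $Tx$ be the derivative of $z(x,\cdot)$ at $x$. By convexity $\la Tx,y-x\ra\le z(x,y)$, so $T$ is monotone by skew-symmetry. For $p\in E^*$ apply Theorem~\ref{main2} to $D=E$, $f(x,y)=\la p,x-y\ra$ and $\lambda=1$. The optimal point $x$ satisfies $Tx=p$, so $T$ is onto. Now fix $x$. There is $\ell>0$ such that for $\|x'-x\|\le1$ and $\|h\|=t\le1$
\[
\la Tx',h\ra\le z(x',x'+h)\le z(x,x+h)+\ell\|x'-x\|\le\la Tx,h\ra+o(t)+\ell\|x'-x\| .
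\]
Thus $\limsup_{x'\to x}\|Tx'-Tx\|\le o(t)/t$ for all small $t$. So $T$ is continuous, and (d) holds.

\smallskip
Assume (d) and let $T$ be such a mapping. Being continuous and everywhere defined, $T$ is maximal monotone. Being onto, it is of type (NI). The monotone operator $T^{-1}$ is defined on all of $E^*$, so it is locally bounded~\cite[Theorem 2.28]{Ph}. Hence there are $\delta,R>0$ such that every $q\in\delta B_{E^*}$ equals $Tu$ for some $u$ with $\|u\|\le R$. From $\la Tx-q,x-u\ra\ge0$, taking the supremum over $q$, we get
\begin{equation}\label{apriori}
\delta\|x\|\le\la Tx,x\ra+R\|Tx\|+\delta R\qquad\mbox{for all }x\in E .
\end{equation}

Let $Y_0$ be a separable subspace of $E$. Choose separable subspaces $Y_0\subset Y_1\subset\dots$ such that every functional in the separable set $T(Y_j)$ has the same norm on $Y_{j+1}$ as on $E$. Let $Y$ be the closure of their union. By continuity, $\|(Ty)|_Y\|=\|Ty\|$ for all $y\in Y$.

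Fix $q\in E^*$ with $\|q\|\le\delta/2$. Apply Theorem~\ref{ni} to $T$ and to the subdifferential of the indicator function of $Y$. For every $\lambda>0$ we get $y_\lambda\in Y$ and $j_\lambda\in Jy_\lambda$ with $\|(Ty_\lambda+\lambda j_\lambda-q)|_Y\|\le\lambda$. Then
\[
\la Ty_\lambda,y_\lambda\ra\le(\delta/2+\lambda)\|y_\lambda\|,\qquad\|Ty_\lambda\|\le\delta/2+\lambda+\lambda\|y_\lambda\| .
\]
Substituting in~\eqref{apriori} we obtain
\[
(\delta/2-\lambda-R\lambda)\|y_\lambda\|\le R(3\delta/2+\lambda).
\]
So $\|j_\lambda\|=\|y_\lambda\|$ stays bounded as $\lambda\to0$, and therefore $(Ty_\lambda)|_Y\to q|_Y$. Thus the closure of the separable set $\{(Ty)|_Y:y\in Y\}$ contains a ball of $Y^*$. Hence $Y^*$ is separable, and so is its quotient $Y_0^*$. This proves (a).
\end{proof}

An Asplund space is known to be homeomorphic to its dual, by Toru\'nczyk's theorem~\cite{To}. The point of Theorem~\ref{asplund} is that the homeomorphism can be monotone, although the duality mapping is onto only in reflexive spaces. By~\eqref{subdiff}, its inverse is the solution mapping which sends $p\in E^*$ to the unique optimal point of $z(x,y)+\la p,x\ra-\la p,y\ra$.

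\end{document}
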